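# A SHORT PROOF OF BIRGÉ'S BOUND FOR UNIMODAL DENSITIES WITH UNKNOWN MODE

Claude

*Autonomous unpublished manuscript*

Given an i.i.d. sample from a unimodal density on the line, Birgé (1997) fits a Grenander estimator at each candidate mode and keeps one whose distribution function is, up to a tolerance, closest to the empirical c.d.f. His main theorem bounds the $\mathbb L^1$-distance between this estimator and the Grenander estimator based on the true mode. We give a shorter, self-contained proof of that theorem, with the same constants and no assumption other than unimodality. It consists of one observation on the jumps of the difference of two Grenander estimators, applied at both ends of an interval on which this difference is positive. The argument also covers densities with a known odd number $k$ of unknown turning points, the bound being then multiplied by $k$.

*AMS subject classifications.* Primary 62G05, 62G07.
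*Key words and phrases.* Unimodal densities, Grenander estimator, convex envelope, unknown mode.

**1. Introduction.** A constraint on the shape of a density can replace assumptions on its smoothness. The classical example is the estimator of a decreasing density due to Grenander (1956), obtained by differentiating the concave envelope of the empirical distribution function $F_n$. Its $\mathbb L^1$-risk, typically of order $n^{-1/3}$, was studied asymptotically by Groeneboom (1985) and for fixed $n$ by Birgé (1989). A unimodal density with known mode is handled by taking a convex envelope on the left of the mode and a concave one on the right.

For an unknown mode, Wegman (1970) maximized the likelihood after imposing a modal interval of given length. Birgé (1997) chose instead the mode for which the envelope fits $F_n$ best, and proved that this adds only a term of order $n^{-1/2}$ to the risk. Reboul (2005) carried the method over to U-shaped functions and to other models, and Daskalakis, Diakonikolas and Servedio (2015) used it for learning discrete distributions.

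The substance of Birgé's theorem is a comparison between the Grenander estimators attached to two modes $r<t$. His proof, the simplest of which we are aware, first orders the two envelopes on each of three regions. It then introduces two contact points beyond which the envelopes coincide, and identifies a linear piece next to each. From this it derives the sign of the difference of the densities, piece by piece, and a crossing point. Finally it locates the largest gap between the envelopes at a point of contact with $F_n$.

The idea of the present proof is to use contact points from the start. Wherever the difference of the two densities changes sign, one of the envelopes has a corner and therefore touches $F_n$. This determines both where the change can occur and how far apart the envelopes can be there. The proof has the following features.

1. It needs no preliminary ordering of the envelopes, no auxiliary contact points and no description of the estimators outside $[r,t]$. One implication, (2.5) below, used twice, replaces these steps.
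2. It gives the whole of Theorem 1 of Birgé (1997) and quotes no lemma. Only the description of the envelope of a step function as a convex hull is used.
3. Being local, it extends to several modes, as shown in Section 3.

The ingredients are not new. That corners are contact points is classical [see Barlow, Bartholomew, Bremner and Brunk (1972)]. Birgé uses this fact in his last step, he also uses the monotonicity of the difference between the two modes, and the single crossing is his discovery. Reading optimality conditions at the two ends of an interval is a familiar device for taut strings [see Davies and Kovac (2001) and Dümbgen and Kovac (2009), Section 2.2]. A related remark, that the sign of the difference of two nondecreasing sequences can increase only where the first one does, appears in the proof of Theorem 2 of Baraud (2026). Our bound on the distance between $F_n$ and its envelope is the usual argument for the lemma of Marshall (1970). What we contribute is the shorter route from these facts to the theorem.

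**2. The estimator and its performance bounds.** We begin with the definitions of Birgé (1997).

DEFINITION 1. A density is *unimodal with mode* $M$ if it is nondecreasing to the left of $M$ and nonincreasing to the right of $M$. The mode need not be unique.

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and unimodal density $f$, and let $F_n$ be their empirical distribution function. We place the origin at a mode of $f$ and discard the null event that some $X_i$ equals 0. Candidate modes $r,t$ will always be distinct from the observations.

DEFINITION 2. The *regularization* $\tilde F_n^r$ is the greatest convex minorant of $F_n$ on $(-\infty,r]$ and its least concave majorant on $[r,+\infty)$. We denote its right derivative by $\tilde f_n^r$ and set $d(r)=\|\tilde F_n^r-F_n\|_\infty$.

Since $F_n$ is a staircase, $\tilde F_n^r$ is a continuous polygonal distribution function. Between its flat parts at heights 0 and 1, it follows first the lower convex hull of the points $(X_i,F_n(X_i^-))$, $X_i<r$, and $(r,F_n(r))$, and then the upper convex hull of $(r,F_n(r))$ and the points $(X_i,F_n(X_i))$, $X_i>r$. Its corners are among these points. Thus $\tilde f_n^r$ is a step function with compact support, and

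$$\tilde F_n^r(x)\le F_n(x^-)\ \text{ for } x\le r;\quad \tilde f_n^r \text{ jumps up only at points } x\le r \text{ where equality holds}, \tag{2.1}$$

$$\tilde F_n^r(x)\ge F_n(x)\ \text{ for } x\ge r;\quad \tilde f_n^r \text{ jumps down only at points } x\ge r \text{ where equality holds}. \tag{2.2}$$

The Grenander estimator based on the true mode is $\tilde f_n=\tilde f_n^0$, with distribution function $\tilde F_n=\tilde F_n^0$.

DEFINITION 3. Given $\eta\ge0$, *Birgé's estimator* is $\hat f_n=\tilde f_n^r$, where $r$ is any point such that $d(r)\le\inf_t d(t)+\eta$.

Such a point exists whenever $\eta>0$. We write $\varepsilon^+=\sup(F_n-F)$ and $\varepsilon^-=\sup(F-F_n)$. The following statement is Theorem 1 of Birgé (1997), with one intermediate term inserted.

THEOREM 1. *If $f$ is unimodal with mode 0, then for every $n$, every $\eta\ge0$ and every choice of $r$ in Definition 3,*

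$$\tfrac12\|\tilde f_n-\hat f_n\|_1\le\eta+\|\tilde F_n-F_n\|_\infty\le\eta+\varepsilon^++\varepsilon^-\le\eta+2\|F-F_n\|_\infty. \tag{2.3}$$

The intermediate term allows us to halve the coefficient of $n^{-1/2}$ in the additional risk given by Birgé's Corollary 1.

COROLLARY 1. *If, moreover, $r$ is a measurable function of the sample, then*

$$\mathbb E\big[\|f-\hat f_n\|_1\big]\le\mathbb E\big[\|f-\tilde f_n\|_1\big]+\Big(\frac{2\pi}{n}\Big)^{1/2}+2\eta. \tag{2.4}$$

PROOF. The one-sided inequality $\mathbb P[\varepsilon^+>z]\le\exp(-2nz^2)$ of Massart (1990) holds for all $z\ge0$ by Corollary 2 of Reeve (2024). Since $F$ is continuous, $\varepsilon^-$ has the same law as $\varepsilon^+$. Integration gives $\mathbb E[\varepsilon^\pm]\le[\pi/(8n)]^{1/2}$, and (2.4) follows from (2.3) and the triangle inequality. □

We turn to the proof of Theorem 1, which rests on a deterministic inequality.

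LEMMA 1. *For any two points $r,t$ distinct from the observations,*

$$\tfrac12\|\tilde f_n^r-\tilde f_n^t\|_1\le\max\{d(r),d(t)\}.$$

PROOF. Set $D=\tilde F_n^r-\tilde F_n^t$, $g=\tilde f_n^r-\tilde f_n^t$ and $\delta=\max\{d(r),d(t)\}$. Whatever the order of $r$ and $t$,

$$\text{if } g \text{ jumps down at } x \text{ and } D(x)>0,\quad\text{then}\quad r\le x\le t\ \text{ and }\ D(x)\le\delta. \tag{2.5}$$

Indeed, either $\tilde f_n^r$ jumps down at $x$ or $\tilde f_n^t$ jumps up. In the first case (2.2) gives $x\ge r$ and $D(x)=F_n(x)-\tilde F_n^t(x)$, which is at most $d(t)$ and can be positive only if $x<t$. In the second case (2.1) gives $x\le t$ and $D(x)=\tilde F_n^r(x)-F_n(x^-)$, which is at most $d(r)$, as $\tilde F_n^r$ is continuous, and can be positive only if $x>r$.

We may now assume that $r<t$ and $g\not\equiv0$. Let $[u,v)$ be any maximal interval on which $g>0$. Since $-g$ jumps down at $u$ and $t\le u\le r$ is impossible, (2.5) with $r$ and $t$ exchanged gives $D(u)\ge0$. Hence $D(v)>0$, and (2.5) gives $v\in[r,t]$ and $D(v)\le\delta$. But $g$ is nonincreasing on $[r,t)$, so only one such interval can end in $[r,t]$. Thus $\{g>0\}=[u,v)$ and, since $\int g=0$,

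$$\tfrac12\|g\|_1=D(v)-D(u)\le\delta. \qquad\square$$

PROOF OF THEOREM 1. Since $d(r)\le d(0)+\eta$, the first inequality is Lemma 1 with $t=0$. For the second, note that $F+\varepsilon^+$ is a concave majorant of $F_n$ on $[0,+\infty)$ and $F-\varepsilon^-$ is a convex minorant of $F_n$ on $(-\infty,0]$. On these half-lines we therefore have, respectively,

$$0\le\tilde F_n-F_n\le F+\varepsilon^+-F_n\quad\text{and}\quad 0\le F_n-\tilde F_n\le F_n-F+\varepsilon^-,$$

and both right-hand sides are at most $\varepsilon^++\varepsilon^-$. The third inequality holds because $\varepsilon^\pm\le\|F-F_n\|_\infty$. □

REMARK. Lemma 1 of Birgé (1997) is an identity, stated for a general distribution function, although his theorem needs only the inequality above. For $F_n$, our proof yields the identity as well. If $r<t$, the two cases of (2.5) show that $\delta$ can be replaced by

$$\delta_0=\max\Big\{\sup_{[r,t]}\,(\tilde F_n^r-F_n),\ \sup_{[r,t]}\,(F_n-\tilde F_n^t)\Big\}.$$

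Conversely, $\tilde F_n^t\le F_n\le\tilde F_n^r$ on $[r,t]$, so that $\delta_0\le\sup D\le\frac12\|g\|_1$.

**3. Several modes.** This section is not needed for Theorem 1. It shows that the same argument applies when the two densities may cross more than once. Other estimators of multimodal densities can be found in Davies and Kovac (2004) and Baraud, Halconruy and Maillard (2022).

Let $k$ be odd and let $\mathbf r=(r_1<\dots<r_k)$ consist of points distinct from the observations. Define $\tilde F_n^{\mathbf r}$ as the convex envelope of $F_n$ on $(-\infty,r_1]$, its concave envelope on $[r_1,r_2]$, and so on alternately, ending with the concave envelope on $[r_k,+\infty)$. This is again a continuous polygonal distribution function, and we define $\tilde f_n^{\mathbf r}$ and $d(\mathbf r)$ as before. Put

$$S_{\mathbf r}=[r_1,r_2)\cup[r_3,r_4)\cup\dots\cup[r_k,+\infty).$$

The convex hull description shows that (2.2) holds with "$x\ge r$" replaced by "$x$ in the closure of $S_{\mathbf r}$", and (2.1) with "$x\le r$" replaced by "$x$ in the closure of the complement of $S_{\mathbf r}$".

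PROPOSITION 1. *For any two such $k$-tuples $\mathbf r$ and $\mathbf t$,*

$$\tfrac12\|\tilde f_n^{\mathbf r}-\tilde f_n^{\mathbf t}\|_1\le k\max\{d(\mathbf r),d(\mathbf t)\}.$$

*Suppose in addition that $f$ is alternately nondecreasing and nonincreasing on the $k+1$ open intervals determined by a nonrandom $\mathbf t$, starting with nondecreasing. If $d(\mathbf r)$ is within $\eta$ of its infimum over $k$-tuples, then almost surely*

$$\tfrac12\|\tilde f_n^{\mathbf r}-\tilde f_n^{\mathbf t}\|_1\le k(\eta+\varepsilon^++\varepsilon^-).$$

PROOF. Define $D$, $g$ and $\delta$ as in Lemma 1. The two cases of (2.5) now show that if $g$ jumps down at $x$ and $D(x)>0$, then $D(x)\le\delta$ and $x$ lies in the closure of $S_{\mathbf r}\setminus S_{\mathbf t}$. Let $p$ and $q$ be the numbers of component intervals of $S_{\mathbf r}\setminus S_{\mathbf t}$ and $S_{\mathbf t}\setminus S_{\mathbf r}$. These intervals are bounded, so the total variation of $\mathbb 1_{S_{\mathbf r}}-\mathbb 1_{S_{\mathbf t}}$ equals $2(p+q)$. It is at most $2k$, whence $p+q\le k$.

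Let $[u_j,v_j)$ be the maximal intervals on which $g>0$. On each component of $S_{\mathbf r}\setminus S_{\mathbf t}$ the function $g$ is nonincreasing, so the closure of that component contains at most one $v_j$. Hence $\sum_jD(v_j)\le p\delta$. In the same way, $g$ is nondecreasing on each component of $S_{\mathbf t}\setminus S_{\mathbf r}$, and exchanging $\mathbf r$ and $\mathbf t$ gives $-\sum_jD(u_j)\le q\delta$. Therefore

$$\tfrac12\|g\|_1=\sum_j\,[D(v_j)-D(u_j)]\le k\delta.$$

For the second assertion, $d(\mathbf r)\le d(\mathbf t)+\eta$, and the comparison of $F_n$ with $F+\varepsilon^+$ or $F-\varepsilon^-$ on each interval determined by $\mathbf t$ gives $d(\mathbf t)\le\varepsilon^++\varepsilon^-$, as in the proof of Theorem 1. □
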